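# How many difference sequences are needed to estimate the error variance in nonparametric regression?

Claude

*Autonomous unpublished manuscript*

## Abstract

A differenced estimator of error variance loses efficiency because its differences are correlated and because those crossing the ends of the design are discarded. Balancing the two losses leaves a term of order $n^{-3/2}$ in the variance. We determine how far this term can be reduced by averaging $J$ differenced estimators with nonrandom, nonnegative weights. The design is equidistant, the errors are i.i.d. with finite fourth moment and nonconstant square, and the difference orders are at most $\alpha n$ for a fixed $\alpha<1/2$. When differencing removes the mean exactly, the smallest excess variance has order $n^{-2}(J+1)(n^{1/(J+1)}-1)$, uniformly in $J$. Thus two sequences give $n^{-5/3}$, and no number of sequences improves on the order $n^{-2}\log n$. For fixed $J$ we find the sharp constant and the optimal orders. When the mean has $\beta$ square integrable derivatives and the sequences remove polynomials of degree below $\beta$, exactly $2\beta$ sequences are needed to attain the second-order rate of the Hall–Marron kernel estimator.

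*Keywords:* Autoconvolution; Boundary effect; Difference order; Kurtosis; Second-order efficiency; Spectral factorization

## 1. Introduction

Suppose that we observe
$$
y_i=m(i/n)+\epsilon_i\qquad(i=1,\dots,n),
$$
where $m$ is unknown and the errors are independent and identically distributed, with mean zero, variance $\sigma^2>0$ and finite fourth moment. Let $\kappa=\mathrm E\epsilon^4/\sigma^4-3$. We assume throughout that $\kappa>-2$, which means that $\epsilon^2$ is not constant.

Fix an integer $p\ge0$. A *difference sequence of order $r\geq1$* is a real vector $d=(d_0,\dots,d_r)$ with $\sum_j d_jj^\ell=0$ for $\ell=0,\dots,p$. A nonzero sequence defines the differenced estimator
$$
\hat\sigma_d^2=\frac{1}{(n-r)\sum_jd_j^2}\sum_{i=1}^{n-r}\Big(\sum_{j=0}^r d_jy_{i+j}\Big)^2. \tag{1}
$$
Rice (1984) and Gasser et al. (1986) used orders one and two. Hall et al. (1990) minimized the asymptotic variance for a given order when $p=0$, and Dai et al. (2022) did so for general $p$. No fixed order reaches the efficiency bound $\mathrm{var}(\epsilon^2)/n$.

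Tong and Wang (2005) reached the bound by regressing lagged Rice estimators on the squared lag. Their mean square error (MSE) exceeds it by a term of order $n^{-3/2}$; see also Tong et al. (2013). Wang and Yu (2017) obtained the same order from (1), using a long sequence whose differences estimate the individual errors. They traced the $n^{-3/2}$ term to a conflict between the correlation of the estimated errors and the loss of those at the boundary, and they described this loss as typical of differencing. The residual-based estimator of Hall and Marron (1990) discards nothing. Its excess MSE has the smaller order $n^{-8\beta/(4\beta+1)}$ when $m$ has $\beta$ derivatives.

This raises a question that we have not found in the literature. Is the $n^{-3/2}$ term the price of differencing, or only the price of using one sequence? If it is the latter, what is each further sequence worth?

Fix $0<\alpha<1/2$, and let $\mathcal C_{n,J}$ be the class of convex combinations of at most $J$ estimators (1) with orders at most $\alpha n$. The weights and sequences are nonrandom and may depend on $n$. These estimators are nonnegative and make no boundary correction. Section 6 shows that the restrictions on the signs and on the orders are both needed for our lower bounds.

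Section 2 expresses the excess variance as a matrix distance. In Section 3 we construct a cascade of sequences and prove that it has the best rate in $\mathcal C_{n,J}$ for every $J$. Section 4 gives the sharp constant for fixed $J$. It also shows that the spike shape recommended by Wang and Yu is suboptimal when $\kappa>0$. Section 5 includes the bias and determines the number of sequences needed for the Hall–Marron rate. All proofs of numbered results are in the appendices.

We use the following notation. For a real even trigonometric polynomial $g(\omega)=\sum_hg[h]e^{ih\omega}$, put $\|g\|^2=\sum_hg[h]^2=(2\pi)^{-1}\int_{-\pi}^\pi g^2$, and let $T_\ell(g)$ be the $\ell\times\ell$ matrix $(g[i-j])$. Write $\hat d(\omega)=\sum_jd_je^{ij\omega}$ and $\hat K(t)=\int K(u)e^{itu}du$. For symmetric matrices, $\langle X,X'\rangle=\mathrm{tr}(XX')$, $\|X\|_F^2=\langle X,X\rangle$, and $\succeq$ is the positive semidefinite order. The letters $c$ and $C$ denote positive constants that may change between occurrences.

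## 2. Comments on the loss of a differenced estimator

Let $Y=(y_1,\dots,y_n)^{\mathrm T}$, and let $D$ be the $(n-r)\times n$ matrix that maps $Y$ to the differences in (1). Absorbing the weights into the sequences, we can write each member of $\mathcal C_{n,J}$ as
$$
\hat\sigma^2=Y^{\mathrm T}AY/\mathrm{tr}(A),\qquad A=\sum_sD_s^{\mathrm T}D_s,
$$
where $D_s$ belongs to a sequence $d^{(s)}$ of order $r_s$, and $r_1\le r_2\le\cdots$.

If $m$ is a polynomial of degree at most $p$, then $\hat\sigma^2$ is unbiased. The usual formula for the variance of a quadratic form (Dette et al., 1998) gives
$$
\mathrm{var}(\hat\sigma^2)=\frac{\mathrm{var}(\epsilon^2)}n+\frac{2\sigma^4}{n^2}\Lambda,\qquad \Lambda=Q\Big(I-\frac{nA}{\mathrm{tr}(A)}\Big), \tag{2}
$$
where $Q(X)=\|X\|_F^2+(\kappa/2)\sum_iX_{ii}^2$. Since $\kappa>-2$, we have $Q(X)\asymp\|X\|_F^2$. We call $\Lambda$ the *loss*. For normal errors and $\Lambda=o(n)$, it is approximately the number of observations wasted. Let $\Lambda_{n,J}$ be its infimum over $\mathcal C_{n,J}$.

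For upper bounds it is unnecessary to normalize the trace. With $\tau=\mathrm{tr}(A)/n$, the matrix $\tau I-A$ is $Q$-orthogonal to $I$, so
$$
\Lambda\le\tau^{-2}Q(I-A),\qquad |\tau-1|\le n^{-1/2}\|I-A\|_F. \tag{3}
$$

Now put
$$
f_s=|\hat d^{(s)}|^2,\qquad g_s=1-f_1-\dots-f_s,\qquad Z_s=T_n(f_s)-D_s^{\mathrm T}D_s,
$$
with $g_0=1$. For $J$ sequences,
$$
I-A=T_n(g_J)+\sum_{s=1}^JZ_s. \tag{4}
$$
The first term describes correlation, and $Z_s$ describes the discarded differences of the $s$th sequence. Since $g_s(0)=1$ and $g_s$ has degree at most $r_s$, the Cauchy–Schwarz inequality gives
$$
\|g_s\|^2\ge(2r_s+1)^{-1}. \tag{5}
$$

We shall see that $\|Z_s\|_F^2$ is of order $r_s\|f_s\|^2$. A single efficient sequence has $f_1\approx1$, and its loss is therefore at least of order $r_1+n/r_1$. This is the trade-off of Wang and Yu. It arises because one long sequence is applied to all frequencies, although great length is needed only for frequencies near zero.

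## 3. Estimation methodology

### 3.1. A cascade of difference sequences

Choose even trigonometric polynomials $q_1,\dots,q_J$ such that
$$
q_s\le1,\qquad 1-q_s(\omega)=O(\omega^{2p+2})\ \text{ as }\omega\to0,\qquad q_s\ge0\ \text{ for }s<J.
$$
Set
$$
f_s=q_1\cdots q_{s-1}(1-q_s),\qquad\text{so that}\qquad g_s=q_1\cdots q_s. \tag{6}
$$
Each $f_s$ is nonnegative. By the Fejér–Riesz theorem, $f_s=|\hat d^{(s)}|^2$ for a real sequence $d^{(s)}$ of order $r_s=\sum_{t\le s}\deg q_t$. The zero of $f_s$ at the origin makes $d^{(s)}$ a difference sequence. Our estimator adds all the squared differences of these $J$ sequences and divides by the trace.

The first sequence is short and recovers most of the error spectrum. Each later sequence recovers most of what remains. The $s$th sequence discards $r_s$ differences, but each of them is worth only about $1/r_{s-1}$ of an observation. The loss should thus be of order
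$$
r_1+\frac{r_2}{r_1}+\dots+\frac{r_J}{r_{J-1}}+\frac n{r_J},
$$
which is smallest when the orders grow geometrically.

Factorization (6) is the filter-bank idea behind the wavelet variance, whose unbiased estimator also discards boundary coefficients scale by scale (Percival, 1995). Spectral factorization is the standard way to compute optimal difference sequences (Hall et al., 1990; Dai et al., 2022). What has to be proved is that no other choice of sequences does better.

### 3.2. The optimal rate

**Theorem 1.** *There are constants $c,C,n_0$, depending only on $p,\alpha,\kappa$, such that for all $n\ge n_0$ and all $J\ge1$,*
$$
c\,(J+1)\big(n^{1/(J+1)}-1\big)\le\Lambda_{n,J}\le C\,(J+1)\big(n^{1/(J+1)}-1\big).
$$
*The upper bound is attained by a cascade (6). The lower bound also holds for convex combinations of any number of estimators (1) whose orders are at most $\alpha n$ and take at most $J$ distinct values. In particular, $\inf_J\Lambda_{n,J}\asymp\log n$.*

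By (2), one, two and three sequences give excess variances of orders $n^{-3/2}$, $n^{-5/3}$ and $n^{-7/4}$. About $\log n$ sequences give $n^{-2}\log n$.

**Remark 1.** Averaging many sequences of one order cannot remove the $n^{-3/2}$ term. Moreover, the residual mean square from a global polynomial fit has a bounded loss. Hence differencing, in the sense of $\mathcal C_{n,J}$, has an unavoidable cost, but this cost is only logarithmic.

## 4. Determining the optimal orders and sequences

Let $\mathcal K_p$ be the set of even functions $K\in L^2$ supported on $[-1,1]$ such that
$$
\int K=1,\qquad\int u^\ell K(u)\,du=0\quad(1\le\ell\le2p+1),\qquad\hat K\le1.
$$
Define
$$
b_p=\inf_{K\in\mathcal K_p}\int K^2,\qquad a_p=\inf_{K\in\mathcal K_p,\ \hat K\ge0}\int K^2.
$$
The extra constraint in $a_p$ reflects the fact that a later sequence can add to the spectrum but cannot subtract from it.

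**Proposition 1.** *We have $b_p\le a_p<\infty$ and*
$$
b_p=\frac12\left\{\frac{(2p+1)!!}{(2p)!!}\right\}^2.
$$
*Moreover, $a_0$ equals $\mu=\inf\int(F*F)^2$, where $F$ ranges over real integrable functions on $[-1/2,1/2]$ with integral one.*

The constant $b_p$ is the classical minimum variance of a higher-order kernel. It also describes the large-order behavior of the minima of Hall et al. (1990) and Dai et al. (2022). The autoconvolution constant $\mu$ arises in the study of Sidon sets, and White (2022, Theorem 1) proved that $0.574635<\mu<0.574644$.

The shape of a sequence enters the loss through
$$
\Gamma(d)=\frac{\sum_{j,k}|j-k|\,d_j^2d_k^2}{r\,(\sum_jd_j^2)^2}\in[0,\tfrac12].
$$
This tends to $0$ for a *spike*, meaning that $\max_jd_j^2/\sum_jd_j^2\to1$. It tends to $1/2$ when half of $\sum_jd_j^2$ gathers at each end of the sequence.

**Theorem 2.** *Fix $J$, and put*
$$
\lambda=1+\min(\kappa/2,\kappa/4),\qquad\theta=\big(\lambda\,a_p^{J-1}b_p\big)^{1/(J+1)}.
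$$
*Then, as $n\to\infty$,*
$$
\Lambda_{n,J}\sim(J+1)\,\theta\,n^{1/(J+1)}.
$$
*Estimators in $\mathcal C_{n,J}$ with $\Lambda\sim\Lambda_{n,J}$ must use $J$ sequences, with orders*
$$
r_s\sim\frac\theta\lambda\Big(\frac\theta{a_p}\Big)^{s-1}n^{s/(J+1)}\qquad(s=1,\dots,J).
$$
*They must also satisfy $\Gamma(d^{(1)})\to0$ if $\kappa<0$, and $\Gamma(d^{(1)})\to1/2$ if $\kappa>0$.*

**Remark 2.** For normal errors and $J=1$, the optimal excess variance is asymptotic to $4b_p^{1/2}\sigma^4n^{-3/2}$. The constants for $p=1,3,5$ are $4.24$, $6.19$ and $7.66$. The corresponding estimators of Wang and Yu have $5.16$, $7.18$ and $8.70$. The estimator of Tong and Wang, whose weights have both signs, has $1.20$. Every one of these $n^{-3/2}$ terms is eventually beaten by two sequences. For example, $p=0$ and $J=2$ give
$$
\mathrm{var}(\hat\sigma^2)=\frac{2\sigma^4}n+\{6(\mu/2)^{1/3}+o(1)\}\,\sigma^4n^{-5/3},\qquad 6(\mu/2)^{1/3}\approx3.96.
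$$

**Remark 3.** Sequences with the same $|\hat d|$ have the same first-order variance, but they can differ at second order. If $d^{(1)}$ is a spike, the lower bound holds with $1+\kappa/2$ in place of $\lambda$. For $\kappa>0$, a spike therefore inflates the loss by a factor of at least $\{(4+2\kappa)/(4+\kappa)\}^{1/(J+1)}+o(1)$.

## 5. Determining the number of sequences for a smooth mean

For an integer $1\le\beta\le p+1$ and $M>0$, let $\mathcal M$ consist of the functions $m$ with $m^{(\beta-1)}$ absolutely continuous and $\int_0^1(m^{(\beta)})^2\le M$. For a fixed error distribution, define
$$
\mathcal R_{n,J}=\inf_{\hat\sigma^2\in\mathcal C_{n,J}}\ \sup_{m\in\mathcal M}\ \mathrm E(\hat\sigma^2-\sigma^2)^2-\frac{\mathrm{var}(\epsilon^2)}n.
$$

**Theorem 3.** *Let $1\le\beta\le p+1$.*

(i) *If $J\le2\beta-1$, then $\mathcal R_{n,J}\sim2\sigma^4(J+1)\,\theta\,n^{-2+1/(J+1)}$.*

(ii) *If $J\ge2\beta$, then $\mathcal R_{n,J}\asymp n^{-8\beta/(4\beta+1)}$.*

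*Thus the rate $n^{-8\beta/(4\beta+1)}$ is attainable in $\mathcal C_{n,J}$ if and only if $J\ge2\beta$.*

In case (i) the optimal orders are those of Theorem 2, and they do not depend on $M$ or $\sigma$. Wang and Yu's feasible choice of order therefore survives up to $2\beta-1$ sequences. Table 1 displays the usual case of two derivatives.

**Table 1.** Asymptotic value of $\mathcal R_{n,J}/\sigma^4$ for normal errors, $\beta=2$ and $p=1$.

| $J=1$ | $J=2$ | $J=3$ | $J\ge4$ |
|---|---|---|---|
| $3\sqrt2\,n^{-3/2}$ | $6(9a_1/8)^{1/3}n^{-5/3}$ | $8(9a_1^2/8)^{1/4}n^{-7/4}$ | order $n^{-16/9}$ |

## 6. Discussion

The two restrictions defining $\mathcal C_{n,J}$ prevent a boundary correction from being written as a combination of differenced estimators. To see this, let $r\le n/2$ tend to infinity. Take least squares extrapolation weights $w_1,\dots,w_r=O(1/r)$, satisfying $\sum_jw_j=1$ and $\sum_jw_jj^\ell=0$ for $1\le\ell\le p$. Put
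$$
u_i=y_i-\sum_jw_jy_{i+j},\qquad v_i=y_i-\sum_jw_jy_{i-j}.
$$
Then $\sum_{i\le r}u_i^2+\sum_{i>r}v_i^2$ is the squared length of $(I-H)Y$, where $H$ has bounded operator norm and $\mathrm{tr}(H^{\mathrm T}H)=O(n/r)$. By (3), its loss is $O(n/r)$.

If $n=2r$, this form is a sum of two differenced forms of order $n/2$, and its loss is bounded. So $\alpha=1/2$ cannot be allowed. In general the form equals
$$
\sum_{i\le n-r}u_i^2+\sum_{i>r}v_i^2-\sum_{r<i\le n-r}u_i^2,
$$
where the last sum comes from a sequence of order $2r$ beginning with $r$ zeros. Taking $r=\lfloor\alpha n/2\rfloor$ shows that one negative weight also permits a bounded loss.

Our comparisons are asymptotic, and we make no claim about small samples. The lower bounds do not cover sequences selected from the data. We have not determined the constant multiplying $\log n$, the constant in Theorem 3(ii), or the numerical value of $a_p$ for $p\ge1$.

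## Appendix A. The boundary matrices

We repeatedly use the fact that $\langle X,X'\rangle\ge0$ when $X,X'\succeq0$.

**Lemma 1.** *Let $d\ne0$ have order $r\le n/2$, and put $f=|\hat d|^2$ and $Z=T_n(f)-D^{\mathrm T}D$. Then $Z=L+R$, where $L,R\succeq0$ are supported on the upper left and lower right $r\times r$ corners. Moreover:*

(a) $\langle Z,T_n(g)\rangle=\sum_h(r-|h|)f[h]g[h]$ *for every $g$.*

(b) $\|Z\|_F^2=\sum_h(r-2|h|)f[h]^2$.

(c) $0\le Z_{ii}\le f[0]$, $\ \mathrm{tr}(Z)=rf[0]$, *and* $\sum_iZ_{ii}^2=rf[0]^2\{1-\Gamma(d)\}$.

(d) *For $\ell\le r$, the leading $\ell\times\ell$ block of $L$ plus the trailing $\ell\times\ell$ block of $R$ is $\succeq T_\ell(f)$.*

*Proof.* Extend $d$ by zeros and put $v_t=(d_{i-t})_{i=1}^n$. Then $T_n(f)=\sum_{t\in\mathbb Z}v_tv_t^{\mathrm T}$, while $D^{\mathrm T}D$ is the sum over $1\le t\le n-r$. Let $L$ and $R$ be the sums over $t\le0$ and $t>n-r$.

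The $h$th diagonals of $T_n(f)$ and $D^{\mathrm T}D$ sum to $(n-|h|)f[h]$ and $(n-r)f[h]$. This proves (a). Since $DD^{\mathrm T}=T_{n-r}(f)$,
$$
\|Z\|_F^2=\sum_h\{(n-|h|)-2(n-r)+(n-r-|h|)\}f[h]^2,
$$
which is (b).

For $1\le i\le r$, we have $L_{ii}=\sum_{j\ge i}d_j^2$ and $R_{n-r+i,n-r+i}=\sum_{j<i}d_j^2$. Their sum is $f[0]$, and twice their product, summed over $i$, is $\sum_{j,k}|j-k|d_j^2d_k^2$. This gives (c).

Finally, put $u_t=(d_{i-t})_{i=1}^\ell$. The two blocks in (d) are the sums of $u_tu_t^{\mathrm T}$ over $t\le0$ and over $t>\ell-r$. These ranges cover $\mathbb Z$. ∎

Since $0\preceq Z_t\preceq T_n(f_t)$, part (a) yields
$$
0\le\langle Z_s,Z_t\rangle\le r_s\|f_s\|\|f_t\|,\qquad|\langle Z_s,T_n(g)\rangle|\le r_s\|f_s\|\|g\|. \tag{A.1}
$$
By (c), the same bounds hold when every matrix is replaced by its diagonal part.

**Lemma 2.** *Let $A=\sum_sD_s^{\mathrm T}D_s$ be any finite sum with orders at most $\alpha n$. Put $e=1-\sum_sf_s$ and $F_k=\sum_{s:\,2^k\le r_s<2^{k+1}}f_s$. Then*
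$$
n\|e\|^2+\sum_{k\ge0}2^k\|F_k\|^2\le C\|I-A\|_F^2,
$$
*where $C$ depends only on $\alpha$.*

*Proof.* Let $r=\max_sr_s$. Outside the two $r\times r$ corners, $I-A$ agrees with $T_n(e)$. Each diagonal $|h|\le r$ has $n-2r+|h|$ entries there. Hence $(1-2\alpha)n\|e\|^2\le\|I-A\|_F^2$. As $\|T_n(e)\|_F^2\le n\|e\|^2$, equation (4) now gives $\|\sum_sZ_s\|_F\le C\|I-A\|_F$.

Let $L_{(k)}$ and $R_{(k)}$ be the sums of the corner matrices of the sequences in $F_k$. Positivity gives
$$
\Big\|\sum_sZ_s\Big\|_F^2\ge\sum_k\big(\|L_{(k)}\|_F^2+\|R_{(k)}\|_F^2\big).
$$
With $\ell=2^k$, Lemma 1(d) shows that the $k$th term is at least $\frac12\|T_\ell(F_k)\|_F^2$.

Write $T_{4\ell}(F_k)=XX^{\mathrm T}$ and split $X$ into four blocks $X_i$ of $\ell$ rows. Then $X_iX_i^{\mathrm T}=T_\ell(F_k)$, so
$$
\|T_{4\ell}(F_k)\|_F=\Big\|\sum_iX_i^{\mathrm T}X_i\Big\|_F\le4\|T_\ell(F_k)\|_F.
$$
Since $\deg F_k<2\ell$, we also have $\|T_{4\ell}(F_k)\|_F^2\ge2\ell\|F_k\|^2$. The $k$th term is therefore at least $2^k\|F_k\|^2/16$. ∎

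## Appendix B. Proof of Theorem 1

*Lower bound.* Scale $A$ so that $\mathrm{tr}(A)=n$. For $0\le k\le k_*=\lfloor\log_2n\rfloor$, put
$$
G_k=1-\sum_{s:\,r_s<2^k}f_s=e+\sum_{l\ge k}F_l.
$$
Then
$$
2^{k/2}\|G_k\|\le2^{k/2}\|e\|+\sum_{l\ge k}2^{-(l-k)/2}\,2^{l/2}\|F_l\|.
$$
Young's convolution inequality and Lemma 2 give $\sum_{k\le k_*}2^k\|G_k\|^2\le C\Lambda$.

If the orders take at most $J$ values, then $\{0,\dots,k_*\}$ splits into $J+1$ runs, possibly empty, on each of which $G_k$ does not change. On a run starting at $k_0$, the degree of $G_k$ is less than $2^{k_0}$ and $G_k(0)=1$. As in (5), $\|G_k\|^2\ge2^{-k_0-1}$. A run of length $\ell$ thus contributes at least $(2^\ell-1)/2$. The lengths sum to $k_*+1$, so convexity gives
$$
C\Lambda\ge\tfrac12(J+1)\big(2^{(k_*+1)/(J+1)}-1\big)\ge\tfrac12(J+1)\big(n^{1/(J+1)}-1\big).
$$

*Upper bound.* Let $\phi_k(\omega)=[\sin(k\omega/2)/\{k\sin(\omega/2)\}]^2$. It has degree $k-1$, takes values in $[0,1]$, and satisfies $\|\phi_k\|^2\le\phi_k[0]=1/k$. For integers $B\ge2$ and $J'\ge1$, use (6) with
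$$
q_s=1-(1-\phi_{B^s})^{p+1}\qquad(s=1,\dots,J').
$$
Then $r_s\le2(p+1)B^s$, $\ 0\le g_s\le(p+1)\phi_{B^s}$, and $0\le f_s\le g_{s-1}$. Hence $\|g_s\|^2\le CB^{-s}$ and $\|f_s\|^2\le CB^{1-s}$.

Suppose that $B^{J'}\le n'=\alpha n/(2p+2)$, so that the orders are admissible. By (A.1),
$$
\Big\|\sum_sZ_s\Big\|_F^2\le CB\sum_{s,t}B^{-|s-t|/2}\le CJ'B.
$$
Together with (4), this gives
$$
\|I-A\|_F^2\le C\big(J'B+n/B^{J'}\big). \tag{B.1}
$$

Put $x=n^{1/(J+1)}$, $B=\lceil x\rceil$ and $J'=\min(J,\lfloor\log_Bn'\rfloor)$. Since $B\le n^{1/2}+1$, we have $J'\ge1$ for all large $n$, uniformly in $J$. Either choice in the minimum gives $n/B^{J'}\le CB$, so (B.1) is at most $CJ'B$.

If $x\ge2$, then $J'B\le3J(x-1)$. If $x<2$, then $J'B\le2\log_2n\le C(J+1)(x-1)$. Finally, $(J+1)(x-1)$ decreases in $J$ and is at most $2n^{1/2}$. Thus $\tau\to1$ uniformly, and (3) proves the upper bound. The limit of $(J+1)(x-1)$ as $J\to\infty$ is $\log n$. ∎

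## Appendix C. Proof of Proposition 1

We first pass from kernels to trigonometric polynomials.

**Lemma 3.** *For $K\in\mathcal K_p$ and $k\to\infty$, there are even trigonometric polynomials $q$ with the following properties.*

(a) $-\sup|\hat K|\le q\le1$ *and* $1-q(\omega)=O(\omega^{2p+2})$. *If $\hat K\ge0$, then $q\ge0$.*

(b) *The degree is $k+O(1)$, and the leading coefficient has modulus $4^{-p-1}/k$.*

(c) $k\|q\|^2\le\int K^2+o(1)$ *and* $\int_{-\pi}^\pi|q|=o(k^{-1/2})$.

(d) $\int_{-\pi}^\pi\log(1-q)\to0$.

*Proof.* Let $\psi$ be the squared modulus of the Fourier transform of the orthonormal scaling function of Daubechies (1988) whose wavelet has $p+1$ vanishing moments. It is even and nonnegative, and
$$
\sum_j\psi(\omega+2\pi j)=1\ \text{ a.e.},\qquad\psi(\omega)=1-O(\omega^{2p+2}).
$$
Its inverse transform $\Phi$ is continuous and supported on $[-2p-1,2p+1]$. Define
$$
q^0(\omega)=\sum_j\hat K\{k(\omega+2\pi j)\}\,\psi(\omega+2\pi j).
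$$
The Fourier coefficients of $q^0$ are the values at the integers of $\Phi*k^{-1}K(\cdot/k)$. So $q^0$ is, almost everywhere, a polynomial of degree at most $k+2p$.

It is also a convex combination of values of $\hat K$, and
$$
0\le1-q^0(\omega)\le1-\hat K(k\omega)+C\{1-\psi(\omega)\}.
$$
This proves (a) for $q^0$. Jensen's inequality and $\psi\le1$ give $\|q^0\|^2\le k^{-1}\int K^2$. For any $U>0$,
$$
\int_{-\pi}^\pi|q^0|\le\int|\hat K(k\omega)|\psi(\omega)\,d\omega\le\frac{CU}k+Ck^{-1/2}\Big(\int_{|t|>U}\hat K^2\Big)^{1/2}.
$$
This proves (c) for $q^0$.

Now put $l=\lceil(k+2p+1)/(p+1)\rceil$ and
$$
q=(1-k^{-1})q^0+k^{-1}\{1-\sin^{2p+2}(l\omega/2)\}.
$$
Properties (a) and (c) persist, and (b) holds. The set $S=\{q>1/2\}$ has measure $O(1/k)$. Off $S$, we have $|\log(1-q)|\le2|q|$. On $S$,
$$
|\log(1-q)|\le\log k+(2p+2)\big|\log|\sin(l\omega/2)|\big|,
$$
and the last function has an $L^2$ norm independent of $l$. This proves (d). ∎

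*The constant $b_p$.* Let $P_j$ denote the Legendre polynomials. On $[-1,1]$, the reproducing kernel at zero for polynomials of degree at most $2p+1$ is
$$
K^*(u)=\tfrac12(2p+1)P_{2p}(0)P_{2p+1}(u)/u.
$$
Every $K\in\mathcal K_p$ satisfies $\int KK^*=K^*(0)=\int(K^*)^2$. Hence
$$
\int K^2\ge K^*(0)=\tfrac12(2p+1)^2P_{2p}(0)^2,
$$
which is the stated value.

It remains to check that $\hat K^*\le1$, a fact that goes back to Wilf (1964). The Fourier transform of $P_{2p+1}$ shows that, for $t>0$,
$$
1-\hat K^*(t)=c\int_0^tv^{-1/2}\mathcal J_{2p+3/2}(v)\,dv,
$$
where $c>0$ and $\mathcal J_\nu$ is the Bessel function. By Cooke (1937), $\int_0^t\mathcal J_\nu\ge0$ for $\nu>-1$ and $t>0$. Integration by parts shows that the displayed integral is nonnegative.

*The constant $a_p$.* Clearly $a_p\ge b_p$. Finiteness follows by taking $\hat K=1-(1-\phi)^{p+1}$, where $\phi(t)=(\sin x/x)^2$ with $x=t/(2p+2)$.

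Let $F$ be admissible for $\mu$, and let $|\hat F|$ attain its maximum at $t_0$. Replace $F(u)$ by $\mathrm{Re}\{F(u)e^{it_0u}/\hat F(t_0)\}$. The integral remains one, and now $|\hat F|\le1$. Since $|\hat F(t_0)|\ge1$ before the replacement, $\int|\hat F|^4$ does not increase. The kernel with $\hat K=|\hat F|^2$ then shows that $a_0\le\mu$.

Conversely, let $K\in\mathcal K_0$ have $\hat K\ge0$. Take $q$ from Lemma 3, of degree $r$, and write $q=|\hat w|^2$ with $w=(w_0,\dots,w_r)$ real and $\sum_jw_j=1$. Let $F$ equal $(r+1)w_j$ on the $j$th of $r+1$ equal cells of $[-1/2,1/2]$. Then $F*F$ linearly interpolates the values $(r+1)(w*w)_j$. By convexity,
$$
\mu\le\int(F*F)^2\le(r+1)\|q\|^2\le\int K^2+o(1).
$$
Thus $\mu\le a_0$. ∎

## Appendix D. Proof of Theorem 2

Put $N=n^{1/(J+1)}$, $r_0=0$ and $r_{J+1}=n$.

*Step 1: the scales are forced.* Suppose that $\mathrm{tr}(A)=n$ and $\Lambda=O(N)$. If fewer than $J$ sequences are used, add zero sequences of order one. Lemma 2 gives $n\|g_J\|^2=O(N)$ and $r_s\|f_s\|^2=O(N)$. Since $g_{s-1}=g_J+\sum_{t\ge s}f_t$, it follows that
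$$
r_s\|g_{s-1}\|^2=O(N)\qquad(s=1,\dots,J+1).
$$
By (5), $r_s\le CN(2r_{s-1}+1)$. Iterating upwards from $r_0$ and downwards from $r_{J+1}=N^{J+1}$ yields
$$
r_s\asymp N^s,\qquad\|g_s\|^2=O(N^{-s})\qquad(s=1,\dots,J). \tag{D.1}
$$
In particular, no sequence of order one was added when $n$ is large.

*Step 2: an expansion.* Assume (D.1), with no condition on the trace. Then $\|f_s\|^2=O(N^{1-s})$. By (A.1) and its diagonal version, all cross terms in $Q(I-A)$ arising from (4) are $O(N^{1/2})$. Also,
$$
\sum_h|h|f_s[h]^2\le2r_{s-1}\|g_{s-1}\|^2+2r_s\|g_s\|^2=O(1).
$$
Lemma 1(b,c) and $f_s=g_{s-1}-g_s$ therefore give
$$
Q(Z_s)=r_s\Big[\|g_{s-1}\|^2+\frac\kappa2\{1-\Gamma(d^{(s)})\}g_{s-1}[0]^2\Big]+O(N^{1/2}).
$$
Similarly, $Q(T_n(g_J))=n\{\|g_J\|^2+(\kappa/2)g_J[0]^2\}+O(1)$. Consequently, for some $\eta_s\in[0,1]$,
$$
Q(I-A)=r_1\Big[1+\frac\kappa2\{1-\Gamma(d^{(1)})\}\Big]+\sum_{s=1}^Jr_{s+1}\Big\{\|g_s\|^2+\frac\kappa2\eta_sg_s[0]^2\Big\}+O(N^{1/2}). \tag{D.2}
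$$

*Step 3: the lower bound.* It suffices to consider estimators as in Step 1. Pass to a subsequence along which $r_s/N^s\to c_s\in(0,\infty)$ and $\Gamma(d^{(1)})\to\gamma$. Because $\kappa>-2$, the expression in braces in the sum in (D.2) is at least $\sum_{h\ne0}g_s[h]^2$.

Fix $s$. Let $K_n$ equal $r_sg_s[h]$ on the cell of length $1/r_s$ centered at $h/r_s$, for $h\ne0$, and let it vanish on the central cell. Then
$$
\int K_n^2=r_s\sum_{h\ne0}g_s[h]^2=O(1).
$$
Along a further subsequence, $K_n$ converges weakly in $L^2$ to an even function $K$ supported on $[-1,1]$. Since $\sum_h|g_s[h]|=O(1)$ and $g_s[0]\to0$,
$$
\sum_hg_s[h]\chi(h/r_s)\to\int K\chi
$$
for every continuous $\chi$.

Taking $\chi(u)=u^\ell$ and using $1-g_s=O(\omega^{2p+2})$ gives the moment conditions of $\mathcal K_p$. Taking $\chi(u)=\cos tu$ gives $\hat K(t)=\lim g_s(t/r_s)\le1$. Hence $K\in\mathcal K_p$.

If $s<J$, then $g_s\ge g_J$ and
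$$
\int_{-\pi r_s}^{\pi r_s}g_J(t/r_s)^2\,dt=2\pi r_s\|g_J\|^2\to0.
$$
Fatou's lemma applied to the negative part of $g_s(t/r_s)$ shows that $\hat K\ge0$.

By weak lower semicontinuity, $\liminf\int K_n^2$ is at least $a_p$ for $s<J$ and at least $b_p$ for $s=J$. Thus, along the subsequence,
$$
\liminf\frac\Lambda N\ge\Big\{1+\frac\kappa2(1-\gamma)\Big\}c_1+a_p\sum_{s=2}^J\frac{c_s}{c_{s-1}}+\frac{b_p}{c_J}. \tag{D.3}
$$
The minimum of $1+\kappa(1-\gamma)/2$ over $0\le\gamma\le1/2$ is $\lambda$. By the arithmetic–geometric mean inequality, the right side is at least $(J+1)\theta$.

Equality requires $\gamma$ to attain this minimum and all $J+1$ terms to equal $\theta$. These are the asserted conditions on the shape and the orders. Putting $\gamma=0$ gives Remark 3.

*Step 4: the upper bound.* Fix $\varepsilon>0$, and put $c_s=(\theta/\lambda)(\theta/a_p)^{s-1}$. Obtain $q_s$ from Lemma 3 with $k=\lfloor c_sN^s\rfloor$. For $s=J$, use $K^*$. For $s<J$, use a kernel in $\mathcal K_p$ with $\hat K\ge0$ and $\int K^2\le a_p+\varepsilon$.

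The cascade (6) has $r_s\sim c_sN^s$ and $|g_s|\le|q_s|$. By Lemma 3(c), condition (D.1) holds and $g_s[0]^2=o(N^{-s})$. Moreover, $\limsup r_s\|g_s\|^2$ is at most $a_p+\varepsilon$ for $s<J$ and at most $b_p$ for $s=J$.

Step 5 provides factors of $f_1$ with $\Gamma\to0$ and with $\Gamma\to1/2$. Use the first if $\kappa\le0$ and the second otherwise. Then (D.2) and (3) give $\limsup\Lambda/N\le(J+1)\theta+C\varepsilon$, as required.

*Step 5: choosing the factor.* Write $f=f_1=1-q_1$ and $r=r_1$. On the circle $z=e^{i\omega}$, we have $f=|P(z)|^2$ for a real polynomial
$$
P(z)=\rho\prod_{i=1}^r(1-\zeta_iz),\qquad\rho>0,\quad0<|\zeta_i|\le1.
$$
Jensen's formula and Lemma 3(d) give $\rho^2=\exp\{(2\pi)^{-1}\int\log f\}\to1$. Since $f[0]\to1$, it follows that $P\to1$ in $L^2$ of the circle. The coefficients of $P$ thus form a spike, with $\Gamma\to0$.

For the other factor, Lemma 3(b) and $|f[r]|=\rho^2\prod_i|\zeta_i|$ give
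$$
\sum_i(1-|\zeta_i|^2)\le2\sum_i\log(1/|\zeta_i|)=O(\log r).
$$
Let $B_+$ and $B_-$ be the products of $(z-\bar\zeta_i)/(1-\zeta_iz)$ over $\mathrm{Re}\,\zeta_i\ge0$ and $\mathrm{Re}\,\zeta_i<0$. Both have modulus one on the circle, and
$$
\tilde P=PB_-=z^r\,\overline P\,\overline{B_+}.
$$
The function $\tilde P$ is a real polynomial of degree $r$ with $|\tilde P|^2=f$. Let $d$ be its coefficient sequence. Both $\tilde P-B_-$ and $\tilde P-z^r\overline{B_+}$ tend to zero in $L^2$.

The derivative in $\omega$ of the $i$th factor has modulus $(1-|\zeta_i|^2)/|\bar z-\zeta_i|^2$. Hence, for fixed $\eta>0$, the derivative of $B_-$ is $O(\log r)$ on $\{\cos\omega\ge\eta\}$, and that of $B_+$ is $O(\log r)$ on $\{\cos\omega\le-\eta\}$.

Use the approximation $B_-$ on the right half of the circle and $z^r\overline{B_+}$ on the left half. For every fixed $t$, dominated convergence gives
$$
\sum_jd_j^2e^{ijt/r}=\frac1{2\pi}\int_{-\pi}^\pi\tilde P(e^{i(\omega+t/r)})\,\overline{\tilde P(e^{i\omega})}\,d\omega\longrightarrow\frac{1+e^{it}}2.
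$$
The measure with mass $d_j^2$ at $j/r$ therefore converges to equal masses at $0$ and $1$. Hence $\Gamma(d)\to1/2$. ∎

## Appendix E. Proof of Theorem 3

Let $\mathrm{tr}(A)=n$, $\ m_n=(m(i/n))_{i=1}^n$ and $\delta=m_n^{\mathrm T}Am_n$. Expanding the square, and using the fact that $A$ annihilates constants, gives
$$
n^2\Big\{\mathrm{MSE}-\frac{\mathrm{var}(\epsilon^2)}n\Big\}=2\sigma^4\Lambda+\delta^2+4\sigma^2\sum_i(Am_n)_i^2+4\mathrm E(\epsilon^3)\sum_i(Am_n)_i(A_{ii}-1). \tag{E.1}
$$

*Lower bounds.* Taking $m=0$ and applying Theorem 2 proves the lower bound in (i).

For (ii), let $k=\lceil n^{2/(4\beta+1)}\rceil$. Choose a smooth $\chi$ supported in $(0,1)$ with $\int(\chi^{(\beta)})^2=M$. The functions
$$
m_j(x)=k^{1/2-\beta}\chi(kx-j+1)\qquad(j=1,\dots,k)
$$
belong to $\mathcal M$. Their sampled vectors are orthogonal, with squared lengths of order $nk^{-2\beta}\asymp k^{1/2}$. Let $v_j$ be these vectors scaled to unit length.

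If $v_j^{\mathrm T}Av_j\le1/2$ for every $j$, then $\|I-A\|_F^2\ge k/4$, so (E.1) is at least $ck$ at $m=0$. Otherwise $\delta^2\ge ck$ for some pair $\pm m_j$, and one choice of sign makes the last term of (E.1) nonnegative. In both cases the supremum of (E.1) is at least $ck$. Since $k/n^2\asymp n^{-8\beta/(4\beta+1)}$, this proves the lower bound.

*Upper bounds.* For the cascades in Appendices B and D, $f=\sum_sf_s$ is bounded uniformly in $n$. This remains true after trace normalization, because $\tau\to1$. Thus $0\preceq A\preceq T_n(f)\preceq CI$, and (E.1) is at most
$$
2\sigma^4\Lambda+\delta^2+C\delta+C(\delta\Lambda)^{1/2}. \tag{E.2}
$$

Let $r$ be the largest order. The polynomial $f$ vanishes to order at least $2\beta$ at zero. Bernstein's inequality and Taylor's theorem give
$$
f(\omega)\le Cr^{2\beta}|e^{i\omega}-1|^{2\beta}\qquad(|\omega|\le\pi).
$$
Each $\hat d^{(s)}$ is divisible by $(e^{i\omega}-1)^\beta$. Apply the quotients to the vector $\Delta^\beta m_n$ of $\beta$th differences, extended by zeros. Parseval's identity yields $\delta\le Cr^{2\beta}\sum_i(\Delta^\beta m_n)_i^2$.

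If $\varphi$ is the density of a sum of $\beta$ independent uniform variables on $[0,1]$, then
$$
(\Delta^\beta m_n)_i=n^{-\beta}\int m^{(\beta)}\{(i+u)/n\}\,\varphi(u)\,du.
$$
The integer translates of $\varphi$ sum to one, so Jensen's inequality gives $\sum_i(\Delta^\beta m_n)_i^2\le Mn^{1-2\beta}$. Therefore, uniformly over $\mathcal M$,
$$
\delta\le Cn(r/n)^{2\beta}. \tag{E.3}
$$

For (i), use the cascade of Appendix D. There $r=O(N^J)$, so $\delta=O(N^{J+1-2\beta})=O(1)$. The bound (E.2) becomes $2\sigma^4\Lambda+O(N^{1/2})$. Letting $n\to\infty$ and then $\varepsilon\to0$ proves (i).

For (ii), use the cascade of Appendix B with
$$
J'=2\beta,\qquad B=\big\lceil n^{(4\beta-1)/\{2\beta(4\beta+1)\}}\big\rceil.
$$
Then $r=O(n^{(4\beta-1)/(4\beta+1)})=o(n)$, and both $B$ and $n/B^{J'}$ are $O(n^{2/(4\beta+1)})$. By (B.1), (3) and (E.3), both $\Lambda$ and $\delta^2$ are $O(n^{2/(4\beta+1)})$. Substitution in (E.2) proves (ii).

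Finally, $J\le2\beta-1$ implies $1/(J+1)>2/(4\beta+1)$, so the rate in (i) is strictly slower than that in (ii). ∎
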